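# No-Regret Star-Concave Bandits under Any Gap-Adjusted Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits on a $d$-dimensional convex body when the reward model is wrong by a fraction $\rho<1$ of the suboptimality gap. Published $\sqrt T$ guarantees under this gap-adjusted misspecification use linear models and need $\rho=O(1/\sqrt d)$. We remove both restrictions. The model only has to be *star-concave*, a condition that compares values along segments ending at the maximizer and says nothing across them. For every $\rho<1$ we obtain regret $O(\kappa^{2d+2}d^3\sqrt T\log(dT))$, where $\kappa=(1+\rho)/(1-\rho)$. A single algorithm achieves $\tilde O(\sqrt T)$ regret without knowing $\rho$. A factor $\kappa^{d/2}$ is unavoidable, so the dependence on dimension is polynomial exactly when $\rho=O((\log d)/d)$. For fixed $\rho$, the number of rounds needed to reach polynomially small average regret is $\kappa^{(1+o(1))d}$. The proof turns star-concavity into approximate monotonicity along one unknown direction, and finds an exploration distribution by a determinant exchange argument.

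## 1 Introduction

Bandits with a continuum of actions arise in pricing, dose selection and the tuning of experiments. A learner picks actions $x_0,\dots,x_{T-1}$ from a set $\mathcal X\subset\mathbb R^d$ and sees noisy values of an unknown function $f_0$. With $f^*=\max f_0$, its cumulative regret is
$$R_T=\sum_{t=0}^{T-1}r(x_t),\qquad r(x)=f^*-f_0(x).$$

Guarantees of order $\sqrt T$ usually assume that $f_0$ lies in a known class, such as the linear or concave functions. Liu, Yin and Wang [2023] relaxed this. They allow the model to err at $x$ by $\rho\,r(x)$, and show that LinUCB keeps its $\tilde O(\sqrt T)$ regret when the model is linear and $\rho=O(1/(d\sqrt{\log T}))$. They conjectured that another algorithm can handle every $\rho<1$. They also raised the broader question of how much approximation optimization really needs.

Our answer rests on the following idea.

> The learner does not need a model that predicts rewards. It is enough that moving straight toward the best action shrinks the gap in proportion to the remaining distance, up to a constant factor.

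Formally, we assume only the *ray condition*
$$r\big(x_*+\lambda(x-x_*)\big)\le\kappa\,\lambda\,r(x)\qquad\text{for all }x\in\mathcal X,\ \lambda\in[0,1],\tag{1}$$
where $x_*$ is an unknown maximizer. This is equivalent to gap-adjusted misspecification of a star-concave model. It allows discontinuities, infinitely many local maxima and disconnected level sets.

**Contributions.**

- We prove that (1) suffices for $\tilde O(\sqrt T)$ regret at every misspecification level, known or unknown (Theorem 8). Misspecified linear and concave models are special cases.
- We show that the price of misspecification is $\kappa^{\Theta(d)}$, up to factors polynomial in $d$ and $\log T$ (Theorems 8 and 10). It is polynomial in $d$ if and only if $\rho=O((\log d)/d)$.
- We find the exact exponential rate of the number of rounds needed to reach small average regret (Theorem 11).

These results are statistical. We do not give an efficient implementation.

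**Technical novelty.** When $\kappa>1$, condition (1) promises no improvement over short distances, so even smoothed gradients can mislead. To rule out a candidate maximizer, one must follow long segments toward it, and these may leave the explored region. We lift the problem to a cone, where such segments become translations, and average the gap over translates of a parallelepiped. The parallelepiped is chosen to maximize its volume times a partition function. If the averages stayed low along a candidate's direction, exchanging one edge for that direction would increase this product. So they must rise, and their first rise occurs next to a location that is explored.

## 2 Related Work

Under uniform misspecification $\epsilon$, linear bandits incur regret linear in $\epsilon T$ [Lattimore, Szepesvári and Weisz, 2020]. Liu et al. [2023] introduced the gap-adjusted condition to avoid this. Liu et al. [2024] and Liu et al. [2025] showed that phased elimination tolerates $\rho=O(1/\sqrt d)$. The former also give a reduction from corruption-robust learning that covers linear MDPs for small $\rho$. For linear models in that range, their dependence on $d$ is better than ours.

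For exactly concave rewards, $\mathrm{poly}(d)\sqrt T$ regret is due to Agarwal et al. [2013]. Recent bounds include $\tilde O(d^{3/2}\sqrt T)$ [Bakhtiari et al., 2026] and $\tilde\Omega(d^{4/3}\sqrt T)$ [Rajaraman and Han, 2026]. Bubeck and Eldan [2018] and Lattimore [2020] construct distributions that distinguish a given convex function from any convex function with a smaller minimum. Section 4.2 constructs such a distribution without convexity.

In derivative-free optimization, Belloni et al. [2015] and Risteski and Li [2016] study convex functions with additive error. Mangoubi and Vishnoi [2018] allow error proportional to the gap and obtain polynomial time when the proportion is $\tilde O(1/d)$. Star-convexity appears in Nesterov and Polyak [2006]. Lee and Valiant [2016] minimize star-convex functions from high-precision evaluations, using gradients of a blurred logarithm. These last two algorithms are the closest to our setting. The first needs a convex model and small error, the second needs exact star-convexity, and neither concerns regret.

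Several of our tools are borrowed. Section 4.1 combines exploration by optimization [Lattimore and György, 2021; Foster et al., 2022] with inverse gap weighting [Abe and Long, 1999]. Exchanging a column to increase a determinant is the idea behind barycentric spanners [Awerbuch and Kleinberg, 2008]. Our lower bound hides a direction under a radial function, as Risteski and Li [2016] do, and its trade-off form resembles Hadiji [2019].

## 3 Preliminaries

### 3.1 Notations

Let $\mathbb B$ be the Euclidean unit ball and write $\pi(\varphi)=\int\varphi\,d\pi$. Put $n=d+1$, $\hat x=(1,x)\in\mathbb R^n$ and
$$\mathcal K=\{s\hat x:s>0,\ x\in\mathcal X\}.$$
For convex $\mathcal X$, this cone is closed under addition. The first coordinate $z_0$ of $z\in\mathbb R^n$ is its *height*. The *perspective* of $\varphi:\mathcal X\to\mathbb R$ is $\varphi^\uparrow(s\hat x)=s\varphi(x)$, extended by zero outside $\mathcal K$.

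A *frame* is an invertible $n\times n$ matrix $V$ with columns $V_i\in\mathcal K$. It is a *unit frame* if their heights sum to one. For $m\in\mathcal K$, define
$$A_V\varphi(m)=\mathbb E\,\varphi^\uparrow(m+VU),\qquad U\sim\mathrm{Unif}[0,1]^n.$$
For a unit frame, $A_V1(m)=m_0+\frac12$. Throughout, $T\ge3$ and
$$\xi=\frac1{20n},\qquad\delta=(2nT)^{-6n}.$$

### 3.2 Problem Setup

In round $t$ the learner observes $y_t=f_0(x_t)+\eta_t$. The noise is zero-mean and $1$-sub-Gaussian, conditionally on the past and on the learner's choices in that round.

**Definition 1** (Liu et al., 2023). For $0\le\rho<1$, a function $f$ is a *$\rho$-gap-adjusted misspecified* ($\rho$-GAM) approximation of $f_0$ if $|f(x)-f_0(x)|\le\rho\,r(x)$ for all $x\in\mathcal X$.

**Definition 2.** A function $f$ is *star-concave* if it has a maximizer $x_*$ such that, for all $x\in\mathcal X$ and $\lambda\in[0,1]$,
$$f(x_*+\lambda(x-x_*))\ge(1-\lambda)f(x_*)+\lambda f(x).$$

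Concave functions that attain their maximum are star-concave. So is $-\|x-x_*\|_2\,\phi\big(\frac{x-x_*}{\|x-x_*\|_2}\big)$ for an *arbitrary* $\phi\ge0$.

**Proposition 3** (Ray condition). *The function $f_0$ has a star-concave $\rho$-GAM approximation if and only if (1) holds at some maximizer $x_*$ with $\kappa=(1+\rho)/(1-\rho)$.*

The proof is in Appendix A. Adding a constant preserves star-concavity, so the weak GAM condition of Liu et al. [2023] is covered too.

### 3.3 Assumptions

**Assumption 4** (Boundedness). $\mathcal X$ is compact and convex with nonempty interior. The function $f_0:\mathcal X\to[0,1]$ is Borel and attains its maximum.

The problem is affine invariant, so by John's theorem we take $\mathbb B\subset\mathcal X\subset d\mathbb B$.

**Assumption 5** (Misspecification). $f_0$ has a star-concave $\rho$-GAM approximation for some $\rho<1$.

### 3.4 Algorithm

The learner keeps weights on finitely many guesses of the maximizer and of $\kappa$. A guess is only approximately right, so we use an averaged form of (1) with a small slack.

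**Definition 6** (Hypotheses). For $h=(\theta,\kappa_h)\in\mathcal X\times[1,\infty)$, let $\mathcal M_h$ consist of the pairs $(f,v)\in L^2(\mathcal X)\times\mathbb R$ with $0\le f\le v\le1$ such that
$$A_V(v-f)(m+\tau\hat\theta)\le\kappa_h\,A_V(v-f)(m)+\delta\tau\|V^{-1}\|_{\rm op}(m_0+\tau+1)\tag{2}$$
for all unit frames $V$, all $m\in\mathcal K$ and all $\tau\ge0$.

The set $\mathcal M_h$ is closed, bounded and convex, hence weakly compact.

The algorithm takes an accuracy $\epsilon_0\in[1/T,1]$, a finite set $\mathcal H$ of hypotheses, and costs $N_h\ge1$ with the following property.

**Definition 7** (Valid costs). The costs are *valid* if the following holds whenever $\epsilon\in[\epsilon_0,1]$, $u\in\mathbb R$, and $\bar f$ is Borel with $\bar g:=u-\bar f$ taking values in $[\epsilon,2]$. There is an absolutely continuous measure $q$ on $\mathcal X$, of mass at most one, such that
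$$q\left(\frac{(f-\bar f)^2}{\bar g}\right)\ge\frac{\epsilon}{N_h}\quad\text{for all }h\in\mathcal H\text{ and }(f,v)\in\mathcal M_h\text{ with }|v-u|\le\xi\epsilon.\tag{3}$$

Thus a single measure must distinguish $\bar f$ from every function that promises a reward about $\epsilon$ higher.

Let $M=O(d\log T)$ be the number of integers $k\ge0$ with $\epsilon_k:=\epsilon_0(1+\xi)^k\le1$. Set $\gamma_h=\epsilon_0/(16MN_h)$.

A *move* $(\pi,a,b)$ consists of an absolutely continuous probability measure $\pi$ on $\mathcal X$ and bounded Borel functions $a_h,b_h$ for $h\in\mathcal H$. Its *score* against $(h,f,v)$, at a probability vector $w$ on $\mathcal H$, is
$$\gamma_h\big(v-\pi(f)-4\epsilon_0\big)-\pi(a_hf+b_h)+\Big[\sum_{i\in\mathcal H}w_i\,\pi\big(e^{b_i+a_i^2/2}(1-f+fe^{a_i})\big)-1\Big].\tag{4}$$

**Algorithm 1.** Let $w_0$ be uniform on $\mathcal H$. For $t=0,\dots,T-1$:

1. Choose a finite mixture of moves whose average score at $w_t$ is negative for all $h\in\mathcal H$ and $(f,v)\in\mathcal M_h$.
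2. Draw $(\pi,a,b)$ from the mixture, play $x_t\sim\pi$ and observe $y_t$.
3. Set $w_{t+1,h}\propto w_{t,h}\exp\big(a_h(x_t)y_t+b_h(x_t)\big)$.

Lemma 14 shows that step 1 is feasible. A mixture that works at $w$ also works near $w$, so the choice can be made measurably from a countable list.

## 4 Main Results

Our first theorem bounds the regret at every level of misspecification. Recall that $\kappa=(1+\rho)/(1-\rho)$.

**Theorem 8.** *For every $\epsilon_0\in[1/T,1]$, Algorithm 1 has inputs not depending on $\rho$ such that, under Assumptions 4 and 5,*
$$\mathbb ER_T\le4\epsilon_0T+\frac{C\,\kappa^{4(d+1)}d^6\log^2(dT)}{\epsilon_0},$$
*where $C$ is an absolute constant. In particular, $\epsilon_0=T^{-1/2}$ gives $\tilde O(\sqrt T)$ regret for every fixed $d$ and $\rho<1$. If $\rho$ is known, tuning $\epsilon_0$ gives*
$$\mathbb ER_T=O\big(\kappa^{2(d+1)}d^3\sqrt T\log(dT)\big).$$

**Remark 9.** The proof applies unchanged if an adversary picks a new reward function before each round, provided all of them satisfy (1) with a common maximizer $x_*$.

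For linear models, the action set need not be convex. Represent each point of its convex hull, measurably, as the mean of a distribution on actions, and play from that distribution. Averaging preserves Definition 1 and changes the noise level only by a constant factor.

*Proof of Theorem 8.* Let $\mathcal H$ consist of the pairs $(\theta,\kappa_h)$ with $\theta$ in a smallest $(\delta/n)$-net of $\mathcal X$ and $\kappa_h^n$ a power of two in $[1,T]$. Then $\log|\mathcal H|=O(d^2\log(dT))$. By Lemma 17, the costs $N_h=2^{20}n^3\kappa_h^{4n}$ are valid.

If $2\kappa^n>T$, the bound follows from $R_T\le T$. Otherwise, Proposition 3 and Lemma 12 give an $h\in\mathcal H$ with $(f_0,f^*)\in\mathcal M_h$ and $\kappa_h^n\le2\kappa^n$. Lemma 13 then proves the first bound. For the second, take $\epsilon_0=\min\{1,\kappa^{2n}d^3\log(dT)/\sqrt T\}$. ∎

Exponential dependence on $d\log\kappa$ is necessary on every convex body.

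**Theorem 10.** *Let the noise be standard Gaussian. Suppose an algorithm has $\mathbb ER_T\le B$ for every continuous concave $f_0:\mathcal X\to[0,1]$. Then for every $\rho<1$ there is an $f_0$, satisfying Assumption 4 and having a concave $\rho$-GAM approximation, on which*
$$\mathbb ER_T\ge\min\left\{\frac T{8d^2},\ \frac{\kappa^dT}{2^{13}d^4B}\right\}.$$

Taking $B$ to be the worst-case regret under Assumption 5 shows that the minimax regret is $\Omega(d^{-2}\min\{T,\kappa^{d/2}\sqrt T\})$. Hence, as $d\to\infty$, a bound of the form $\mathrm{poly}(d,\log T)\sqrt T$ is possible if and only if $\rho=O((\log d)/d)$.

The exponents can be made to agree unless the target accuracy is exponentially small.

**Theorem 11.** *Fix $\rho\in(0,1)$, let the noise be standard Gaussian, and let $d\to\infty$. Suppose $0<\varepsilon<1/(8d^2)$ and $\log(1/\varepsilon)=o(d)$. The smallest $T$ for which some algorithm guarantees $\mathbb ER_T\le\varepsilon T$ under Assumptions 4 and 5 is $\kappa^{(1+o(1))d}$.*

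### 4.1 Regret Analysis

We first check that the true reward belongs to one of the hypotheses.

**Lemma 12** (Discretization). *If (1) holds, $\kappa_h\ge\kappa$ and $\|\theta-x_*\|_2\le\delta/n$, then $(f_0,f^*)\in\mathcal M_{(\theta,\kappa_h)}$.*

*Proof.* For $z=s\hat x$ and $\lambda=s/(s+\tau)$, condition (1) gives
$$r^\uparrow(z+\tau\hat x_*)=(s+\tau)\,r\big(x_*+\lambda(x-x_*)\big)\le\kappa\,r^\uparrow(z).$$
Thus $A_Vr(m+\tau\hat x_*)\le\kappa_hA_Vr(m)$.

The laws of $m+\tau\hat x_*+VU$ and $m+\tau\hat\theta+VU$ are at total variation distance at most
$$\tau\|V^{-1}(\hat\theta-\hat x_*)\|_1\le\delta\tau\|V^{-1}\|_{\rm op}.$$
On their supports, $0\le r^\uparrow\le m_0+\tau+1$. This gives (2). ∎

**Lemma 13** (Regret from valid costs). *If the costs are valid and $(f_0,f^*)\in\mathcal M_h$ with $h\in\mathcal H$, then*
$$\mathbb ER_T\le4\epsilon_0T+\frac{16MN_h\log|\mathcal H|}{\epsilon_0}.$$

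*Proof.* Conditionally on the move and on $x_t$, sub-Gaussianity and convexity give
$$\mathbb Ee^{\alpha y_t}\le e^{\alpha^2/2}\big(1-f_0(x_t)+f_0(x_t)e^\alpha\big)\qquad(\alpha\in\mathbb R).$$
Apply $\log z\le z-1$ to the normalizer in step 3. Given the move, its expected logarithm is then at most the bracket in (4) with $f=f_0$. Since the average score is negative,
$$\mathbb E\log\frac{w_{t+1,h}}{w_{t,h}}\ge\gamma_h\big(\mathbb E\,r(x_t)-4\epsilon_0\big).$$
Summed over $t$, the left side is at most $\log|\mathcal H|$. ∎

This proof used the feasibility of step 1, which we now establish.

**Lemma 14** (Feasibility). *If the costs are valid, step 1 has a solution for every positive probability vector $w$.*

*Proof.* Let an opponent choose a distribution $\nu$ on $\mathcal H$ and pairs $(f_h,v_h)\in\mathcal M_h$. The vectors $(\nu_h,\nu_hf_h,\nu_hv_h)_h$ form a weakly compact convex set. The $\nu$-average of (4) is affine on this set. It is also weakly continuous, because integration against an $L^1$ function is weakly continuous on uniformly bounded sets. By Lemma 19, it suffices to answer each such choice with a move whose average score is below a fixed negative number.

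Put $\bar f=\sum_h\nu_hf_h$ and take $\pi$ from Lemma 15. Set
$$a_h=f_h-\bar f,\qquad b_h=\log\frac{\nu_h+w_h}{2w_h}-a_h\bar f-\tfrac58a_h^2.$$
We bound the three terms of (4), starting from the last.

The bracket is affine in $f$, so its average is its value at $\bar f$. By Lemma 20, this is at most $\sum_i(\nu_i+w_i)/2-1=0$.

Since $\sum_h\nu_h\log\frac{\nu_h+w_h}{2w_h}\ge\frac12\mathrm{KL}(\nu\|w)\ge0$, the second term averages to at most $-\frac38\sum_h\nu_h\pi(a_h^2)$.

By Lemma 15 and the inequality $-\gamma_h\pi(a_h)\le\gamma_h^2+\frac14\pi(a_h^2)$, the first term satisfies
$$\gamma_h\big(v_h-\pi(\bar f)-4\epsilon_0\big)-\gamma_h\pi(a_h)\le-\gamma_h\epsilon_0+\gamma_h^2+\tfrac38\pi(a_h^2).$$
The average score is therefore at most $-\frac12\epsilon_0\min_h\gamma_h$. ∎

**Lemma 15** (Inverse gap weighting). *Suppose the costs are valid. For every Borel $\bar f:\mathcal X\to[0,1]$ there is an absolutely continuous probability measure $\pi$ such that, for all $h\in\mathcal H$ and $(f,v)\in\mathcal M_h$,*
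$$v-\pi(\bar f)\le3\epsilon_0+\frac{\pi\big((f-\bar f)^2\big)}{8\gamma_h}.$$

*Proof.* Let $\bar s=\operatorname{ess\,sup}\bar f$, and modify $\bar f$ on a null set so that $\bar f\le\bar s$. For $k<M$, apply Definition 7 with $\epsilon=\epsilon_k$ and $u=\bar s+\epsilon_k$, obtaining $\bar g_k$ and $q_k$. The measure
$$\frac1M\sum_{k<M}\frac{\epsilon_0}{\bar g_k}\,q_k$$
has mass at most one. Complete it to a probability measure $\pi$ by spreading the remaining mass uniformly on $\{\bar f\ge\bar s-\epsilon_0\}$. As $\bar s-\bar f\le\bar g_k$, we have $\bar s-\pi(\bar f)\le2\epsilon_0$.

If $v-\bar s<\epsilon_0$, we are done. Otherwise, choose $k<M$ with $\epsilon_k\le v-\bar s<(1+\xi)\epsilon_k$. Then (3) gives
$$\pi\big((f-\bar f)^2\big)\ge\frac{\epsilon_0\epsilon_k}{MN_h}\ge8\gamma_h(v-\bar s).\qquad∎$$

### 4.2 Exploration Analysis

It remains to construct the measure in Definition 7. Fix $\epsilon$, $u$, $\bar f$ and $\bar g$ as in that definition. Write $F_V=A_V\bar g$, which is continuous on $\mathcal K$. For a unit frame,
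$$\epsilon\,(m_0+\tfrac12)\le F_V(m)\le2\,(m_0+\tfrac12).\tag{5}$$

Given a unit frame $V$ and an exponent $p\in(n,2n]$, let $\mu$ be the probability measure on $\mathcal K$ with density proportional to $F_V^{-p}$. This density is integrable by (5). Let $U^+$ be uniform on the enlarged cube $[-\frac1n,1+\frac1n]^n$, and define
$$q(\varphi)=\int_{\mathcal K}\frac{\mathbb E\,\varphi^\uparrow(m+VU^+)}{m_0+\frac32}\,\mu(dm).\tag{6}$$
The point $m+VU^+$ has a density and has height at most $m_0+\frac32$. So $q$ is absolutely continuous with mass at most one. It does not depend on any hypothesis.

Now consider a hypothesis $h=(\theta,\kappa_h)$, and abbreviate $\kappa_h$ to $\kappa$ in this subsection. Define a step vector and a slightly inflated distortion:
$$\omega=\frac{\hat\theta}{n\|V^{-1}\hat\theta\|_\infty}\in\mathcal K,\qquad\kappa'=\kappa\,\frac{1+3\xi}{1-2\xi}.$$
Comparing heights in $\hat\theta=V(V^{-1}\hat\theta)$ gives $\|V^{-1}\hat\theta\|_\infty\ge1$, so $\omega_0\le1/n$. Also,
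$$(\kappa')^p\le(1+6\xi)^{2n}\kappa^p\le2\kappa^p.$$

For a positive integer $Q$, call $m\in\mathcal K$ *steady* if
$$F_V(m+s\omega)\le\kappa'F_V(m)\qquad\text{for all }s\in[0,Q].\tag{7}$$
The next lemma shows that when (7) often fails, $q$ detects a difference between $f$ and $\bar f$.

**Lemma 16** (First exit). *Suppose $\|V^{-1}\|_{\rm op}\le(2nT)^{2n}$, $Q\le11nT^2$ and $\mu(\text{steady})\le\frac12$. Then the measure (6) satisfies (3) for this $h$ with $N_h=2^{16}n^2Q\kappa^p$.*

*Proof.* Fix $(f,v)\in\mathcal M_h$ with $|v-u|\le\xi\epsilon$. Put
$$F=F_V,\qquad G=A_V(v-f),\qquad\varphi=\frac{(f-\bar f)^2}{\bar g},\qquad\chi(m)=\mathbb E\,\varphi^\uparrow(m+VU^+).$$
Call $m\in\mathcal K$ *flagged* if $8\chi(m)>\xi^2F(m)$.

*Step 1: near an unflagged point, $F$ and $G$ are close.* Let $m'$ be unflagged and let $m''=m'+s\omega$ with $s\in[0,1]$. Since $\|V^{-1}\omega\|_\infty=1/n$, the cube $[0,1]^n+sV^{-1}\omega$ lies inside the enlarged cube, whose volume is at most $e^2<8$. Hence $A_V\varphi(m'')\le8\chi(m')\le\xi^2F(m')$. By Cauchy–Schwarz,
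$$|A_V(f-\bar f)(m'')|\le\sqrt{A_V\varphi(m'')\,F(m'')}\le\xi\sqrt{F(m')F(m'')}.$$
Moreover, $F-G=A_V(f-\bar f)+(u-v)A_V1$, and $|u-v|A_V1\le\xi F$ by (5). Therefore
$$|F(m'')-G(m'')|\le2\xi\max\{F(m'),F(m'')\}.\tag{8}$$

*Step 2: $G$ stays low along the ray.* For $s\in[0,Q]$ we have $s\omega=\tau\hat\theta$ with $\tau\le Q/n\le11T^2$. The slack in (2) is then at most
$$264\,T^4(2nT)^{-4n}(m_0+\tfrac12)\le\xi\epsilon\,(m_0+\tfrac12)\le\xi F(m),$$
where we used $n\ge2$ and $\epsilon\ge1/T$. If $m$ is unflagged, (8) gives $G(m)\le(1+2\xi)F(m)$. So (2) yields
$$G(m+s\omega)\le\kappa(1+3\xi)F(m)\qquad\text{for all }s\in[0,Q].\tag{9}$$

*Step 3: every unsteady point leads to a flag.* We claim that if $m$ is not steady, then some $j\in\{0,\dots,Q-1\}$ satisfies
$$m+j\omega\text{ is flagged}\quad\text{and}\quad F(m+j\omega)\le\kappa'F(m).\tag{10}$$
If $m$ is flagged, take $j=0$. Otherwise, let $j\ge0$ be the smallest integer such that (7) fails at some $s\in[j,j+1]$. Put $m'=m+j\omega$ and $m''=m+s\omega$. By minimality of $j$,
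$$F(m')\le\kappa'F(m)<F(m'').$$
If $m'$ were unflagged, (8) would give
$$G(m'')\ge(1-2\xi)F(m'')>\kappa(1+3\xi)F(m),$$
contradicting (9). This proves the claim.

*Step 4: counting flags.* Under (10), the density of $\mu$ at $m$ is at most $2\kappa^p$ times its density at $m+j\omega$. Translations preserve volume, so summing over $j$ gives
$$\tfrac12\le\mu(\text{not steady})\le2Q\kappa^p\,\mu(\text{flagged}).$$
At a flagged point, (5) gives $\chi(m)/(m_0+\frac32)\ge\xi^2\epsilon/24$. Thus
$$q(\varphi)\ge\frac{\xi^2\epsilon}{96\,Q\kappa^p}\ge\frac{\epsilon}{2^{16}n^2Q\kappa^p}.\qquad∎$$

For a fixed frame, the length $Q$ needed to apply Lemma 16 can grow as $\epsilon$ shrinks, which would spoil the $\sqrt T$ rate. The main step is to choose the frame so that $Q$ does not depend on $\epsilon$.

We use two facts about unit frames. They satisfy $\|V\|_{\rm op}\le n$, because $\|\hat x\|_2\le n$ on $\mathcal X$. Consequently,
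$$\|V^{-1}\|_{\rm op}\le n^{n-1}/|\det V|.\tag{11}$$
Also, the unit frame $V^\circ=\frac1n(\hat0,\hat e_1,\dots,\hat e_d)$, built from the standard basis, has determinant $n^{-n}$.

**Lemma 17** (Exchange). *If $\kappa_h^n\le T$ for all $h\in\mathcal H$, then the costs $N_h=2^{20}n^3\kappa_h^{4n}$ are valid.*

*Proof.* Take $p=2n$. For any frame $V$, define
$$\Phi(V)=|\det V|\int_{\mathcal K}F_V(m)^{-2n}\,dm.$$
Since $F_{sV}(sm)=sF_V(m)$, we have $\Phi(sV)=\Phi(V)$ for $s>0$. Let $I=\int_{\mathcal K}(m_0+\frac12)^{-2n}dm<\infty$. For unit frames, (5) gives
$$2^{-2n}I\,|\det V|\le\Phi(V)\le\epsilon^{-2n}I\,|\det V|.$$
So $\Phi$ is bounded over all frames. Choose a unit frame $V$ with $\Phi(V)\ge\frac12\sup\Phi$. This choice depends only on $\bar g$.

Comparison with $V^\circ$ gives $|\det V|\ge\frac12(\epsilon/2)^{2n}n^{-n}$. By (11), $\|V^{-1}\|_{\rm op}\le(2nT)^{2n}$.

Fix a hypothesis and set $Q=\lceil10n\kappa^{2n}\rceil\le11n\kappa^{2n}\le11nT^2$. Pick $i$ with $|(V^{-1}\omega)_i|=1/n$, and form $V'$ by replacing the column $V_i$ with $Q\omega$. Then $V'$ is a frame, and Cramer's rule gives
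$$|\det V'|=\frac Qn|\det V|.$$

Next, for every $m\in\mathcal K$,
$$\int_0^1F_{V'}(m+\alpha V_i)\,d\alpha=\frac1Q\int_0^QF_V(m+s\omega)\,ds.$$
Indeed, both sides average $\bar g^\uparrow$ at $m$ plus independent uniform multiples of $V_1,\dots,V_n$ and $Q\omega$. If $m$ is steady, the right side is at most $\kappa'F_V(m)$.

Using $\mathcal K+\alpha V_i\subset\mathcal K$ and then Jensen's inequality, we get
$$\int_{\mathcal K}F_{V'}^{-2n}\ge\int_{\mathcal K}\int_0^1F_{V'}(m+\alpha V_i)^{-2n}\,d\alpha\,dm\ge\frac1{2\kappa^{2n}}\int_{\rm steady}F_V^{-2n}.$$
Multiplying by the determinants,
$$2\Phi(V)\ge\Phi(V')\ge\frac{Q}{2n\kappa^{2n}}\,\mu(\text{steady})\,\Phi(V)\ge5\,\mu(\text{steady})\,\Phi(V).$$
So $\mu(\text{steady})\le\frac25$. Lemma 16 applies to every hypothesis with the same $q$, and $2^{16}n^2Q\kappa^{2n}\le2^{20}n^3\kappa^{4n}$. ∎

At moderate accuracy, a fixed frame and a smaller $p$ give a better exponent.

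**Lemma 18** (Fixed frame). *Suppose all hypotheses have the same $\kappa$. Let $\sigma\in[1/n,1]$, $L=(32/\epsilon_0^2)^{1/\sigma}$ and $Q=\lceil7\kappa n^4L/\epsilon_0\rceil$. If $Q\le T$, then the costs $N_h=2^{16}n^2Q\kappa^{(1+\sigma)n}$ are valid.*

*Proof.* Take $V=V^\circ$ and $p=(1+\sigma)n$. By (11), $\|V^{-1}\|_{\rm op}\le(2nT)^{2n}$. The section of $\mathcal K$ at height $s$ has volume proportional to $s^{n-1}$, so (5) gives
$$\mu(m_0>L)\le\frac{\int_L^\infty(\epsilon_0s)^{-p}s^{n-1}ds}{\int_0^{1/2}2^{-p}s^{n-1}ds}\le\frac1\sigma\left(\frac8{\epsilon_0^2L^\sigma}\right)^n\le n4^{-n}\le\frac12.$$

We have $V^{-1}\hat\theta=n(1-\sum_i\theta_i,\theta_1,\dots,\theta_d)$, so $\|V^{-1}\hat\theta\|_\infty\le n^3$ and $\omega_0\ge n^{-4}$. If $m_0\le L$, then
$$F_V(m+Q\omega)\ge\epsilon_0Qn^{-4}\ge7\kappa L>\kappa'F_V(m).$$
No such $m$ is steady, and Lemma 16 applies. ∎

### 4.3 Lower Bound Analysis

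*Proof of Theorem 10.* First suppose $\kappa^d\ge128d^2$. Put
$$c=1+\frac1{2d},\qquad\tilde\kappa=\frac\kappa c,\qquad\beta=\min\left\{\frac1{4d^2},\frac{\kappa^d}{2^{10}d^4B}\right\}.$$
Since $c^d\le2$ and $(1-\frac1{2d})^d\ge\frac12$, we have $\tilde\kappa\ge2d/(2d-1)$.

*The instances.* Let $H(x)=\max\{1,4d\|x\|_2\}$, so that $1\le H\le4d^2$ on $\mathcal X$. The base reward $\bar f=1-\beta H$ is concave, with gap $\bar r=\beta(H-1)$.

Draw $\theta=sz$, where $z$ is uniform on the unit sphere and $s$ is independently uniform on $[\frac12,1]$. Define
$$g_\theta(x)=\max\left\{4d\,\|x-\langle x,z\rangle z\|_2,\ \left|1-\frac{\langle x,z\rangle}s\right|\right\},\qquad f_\theta=1-\beta\min\{H,\tilde\kappa g_\theta\}.$$
The function $g_\theta$ is convex and vanishes at $\theta$. As $|\langle x,z\rangle|/s\le H(x)/(2d)$,
$$1-\frac H{2d}\le g_\theta\le cH.\tag{12}$$
By the upper bound in (12), the gap of $f_\theta$ lies between $\beta g_\theta/c$ and $\kappa\beta g_\theta/c$. Hence $1-(1+\rho)\beta g_\theta/c$ is a concave $\rho$-GAM approximation of $f_\theta$.

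*Size of the discrepancy.* The lower bound in (12) gives
$$H-\tilde\kappa g_\theta\le\frac{2d}{2d-1}(H-1)\le2(H-1).$$
So $0\le f_\theta-\bar f\le\min\{2\bar r,4d^2\beta\}$, and $(f_\theta-\bar f)^2\le8d^2\beta\,\bar r$.

*Probability of a discrepancy.* If $f_\theta(x)\ne\bar f(x)$, then $H(x)>1$, and so $H(x)=4d\|x\|_2$. Two events must then occur:
$$\sin\angle(x,z)<1/\tilde\kappa,\qquad|s-\langle x,z\rangle|<4d^2/\tilde\kappa.$$
For $d\ge2$, the sine has density proportional to $y^{d-2}/\sqrt{1-y^2}$ on $[0,1]$. The factor $1/\sqrt{1-y^2}$ is increasing, so the first event has probability at most $\tilde\kappa^{1-d}$. This bound is trivial for $d=1$. Given $z$, the second event has probability at most $16d^2/\tilde\kappa$. Therefore, for every $x$,
$$\mathbb P\big(f_\theta(x)\ne\bar f(x)\big)\le32d^2\kappa^{-d}\le\tfrac14.\tag{13}$$

*Change of measure.* Let $\bar P$ and $P_\theta$ be the laws of the interaction under $\bar f$ and $f_\theta$. By Lemma 21,
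$$\mathbb E_\theta\,\mathrm{KL}(\bar P\|P_\theta)\le\tfrac12\cdot32d^2\kappa^{-d}\cdot8d^2\beta B\le\tfrac18.$$
The average total variation distance is thus at most $\frac14$.

By (13), the expected number of rounds with $f_\theta(x_t)\ne\bar f(x_t)$, averaged over $\theta$, is at most $T/4$ under $\bar P$. It is therefore at most $T/2$ under $P_\theta$. Every other round has gap at least $\beta$ under $f_\theta$. Some $\theta$ consequently has expected regret at least $\beta T/2$, as required.

*Small misspecification.* Now suppose $\kappa^d<128d^2$. Let $\ell$ be an affine map of $\mathcal X$ onto $[-1,1]$, and consider the rewards $\frac12\pm\ell/(4\sqrt T)$. The two regrets of any action sequence sum to $\sqrt T/2$. By Lemma 21, the two interaction laws are at total variation distance at most $\frac14$. So one of these instances has expected regret at least $\sqrt T/6$. In particular $B\ge\sqrt T/6$, and
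$$\frac{\sqrt T}6\ge\frac T{36B}\ge\frac{\kappa^dT}{2^{13}d^4B}.\qquad∎$$

*Proof of Theorem 11.* Apply Theorem 10 with $B=\varepsilon T$. Since $\varepsilon<1/(8d^2)$, we must have
$$T\ge\frac{\kappa^d}{2^{13}d^4\varepsilon^2}\ge\frac{\kappa^d}{128}.$$

For the upper bound, let $\mathcal H$ be the net from the proof of Theorem 8, paired with the single value $\kappa$. Apply Lemma 18 with $\epsilon_0=\varepsilon/5$ and $\sigma=\sqrt{\log(1/\varepsilon)/d}$. Then $\sigma\to0$ and $\log Q=o(d)$, so $N_h=\kappa^{(1+o(1))d}$.

Since $M\log|\mathcal H|=O(d^3\log^2(dT))$, some $T=\kappa^{(1+o(1))d}$ satisfies
$$T\ge\frac{16MN_h\log|\mathcal H|}{\epsilon_0^2}.$$
This $T$ exceeds both $Q$ and $1/\epsilon_0$. Lemmas 12 and 13 now give $\mathbb ER_T\le5\epsilon_0T=\varepsilon T$. ∎

## 5 Technical Lemmas

**Lemma 19** (Minimax theorem; Kneser, 1952). *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $Y$ be a nonempty convex subset of a vector space. If $S:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\inf_y\max_xS(x,y)=\max_x\inf_yS(x,y)$.*

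**Lemma 20** (Hoeffding's lemma for a Bernoulli variable). *For $s\in[0,1]$ and $a\in\mathbb R$, we have $1-s+se^a\le e^{as+a^2/8}$.*

**Lemma 21** (Divergence decomposition and Pinsker's inequality; Lattimore and Szepesvári, 2020, Chapters 14–15). *Let $P$ and $P'$ be the interaction laws of one algorithm under rewards $f$ and $f'$ with standard Gaussian noise. Then*
$$\mathrm{KL}(P\|P')=\frac12\,\mathbb E_P\sum_{t=0}^{T-1}\big(f(x_t)-f'(x_t)\big)^2,\qquad\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}.$$

## 6 Conclusion

No-regret learning under gap-adjusted misspecification needs neither a linear model nor a small error. One inequality along segments to the maximizer gives $\tilde O(\sqrt T)$ regret for every $\rho<1$. Its price is $\kappa^{\Theta(d)}$, and concave models already pay a price of this form.

Two questions remain open. For very long horizons, our bounds place the exponent of $\kappa$ between $d/2$ and $2d+2$. Theorem 11 shows that the lower value is asymptotically correct at moderate accuracy, but we have not proved this in general. We also do not know whether a polynomial-time algorithm can match Theorem 8, even when $\rho=\Theta(1/d)$.

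## A Proof of Proposition 3

Write $x_\lambda=x_*+\lambda(x-x_*)$. Definition 1 is equivalent to
$$(1-\rho)\,r\le f^*-f\le(1+\rho)\,r.\tag{14}$$
In particular, $f$ and $f_0$ have the same maximum and the same maximizers. If $f$ is star-concave about $x_*$, then
$$(1-\rho)\,r(x_\lambda)\le f^*-f(x_\lambda)\le\lambda\big(f^*-f(x)\big)\le\lambda(1+\rho)\,r(x),$$
which is (1).

Conversely, assume (1) and put $g(x)=\sup_{0<\lambda\le1}r(x_\lambda)/\lambda$. Then $r\le g\le\kappa r$. Since $(x_s)_\lambda=x_{s\lambda}$, we also have $g(x_s)\le s\,g(x)$ for $s\in[0,1]$. Thus $f=f^*-(1-\rho)g$ is star-concave and satisfies (14). ∎
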